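# A Sharp Privacy Threshold for Quantile Regression Summary Statistics under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Integrative quantile regression asks each data source for a coefficient estimate and an estimated Hessian, and treats the pair as safe to share. Unlike the least squares Hessian, this matrix depends on the responses. We determine when it gives them away. We consider $n$ records with Gaussian covariates of known covariance and dimension $n^{\epsilon}\le p\le n^{1-2\epsilon}$, a linear conditional quantile and a smooth conditional density. The Hessian is the Zeng–Lin resampling estimator, in its limit of infinitely many resamples. Leakage is the largest total variation distance between the laws of the released pair under two values of one response, given all covariates. It tends to zero if and only if $p^3/n\to0$, and it tends to one if $p^3/n\to\infty$. Once $p^3\ge Cn\log^2n$, a score computed from the release and a person's own covariates singles out order $\sqrt{np}$ records, whose responses are then known to within $O(\sqrt{p/n})$. All but a vanishing fraction of these disclosures persist with $R\gg p\log^2n$ resamples. The coefficient estimate alone is protected whenever $p^2/n\to0$. For Gaussian kernel Hessians with a larger, polynomially vanishing bandwidth $h$, the threshold is $p^2\asymp nh$.

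*Keywords and phrases:* Attribute disclosure; Integrative analysis; Noiseless privacy; Quantile regression; Resampling; Summary statistics.

## 1. Introduction

Institutions that cannot pool their records often pool summary statistics. A local estimate and a matrix describing its precision can be enough to match an analysis of the individual data (Lin and Zeng, 2010; Cai et al., 2022). Yuan et al. (2022) brought this approach to quantile regression (QR) with heterogeneous sources and a growing number of covariates. Each source reports its sample size, its QR estimate $\tilde\beta$, and a Hessian estimate $\tilde V$ obtained by the resampling method of Zeng and Lin (2008). The procedure is regarded as privacy preserving because no record leaves its source.

QR differs from least squares in a way that matters here. The least squares Hessian is a function of the covariates, so it says nothing about the responses to someone who knows the covariates. The QR Hessian involves the conditional density at the quantile, and $\tilde V$ estimates it from the few records that lie almost on the fitted hyperplane. Anyone who can tell that a record contributed to $\tilde V$ can read that record's response from $\tilde\beta$. We ask when this is possible.

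Two lines of work on disclosure are close to this question. Tracing attacks correlate a released average with a fully known record to decide whether the record was included (Homer et al., 2008; Dwork et al., 2015). Our score borrows their inner product. Reconstruction attacks recover a hidden attribute when all other attributes are known (Dinur and Nissim, 2003). The closest is that of Kasiviswanathan et al. (2013), which recovers a binary attribute from marginal tables or from many M-estimators with differentiable losses, using at least order $n$ released numbers. In signal processing, Fengler et al. (2021) recover about $p^2$ nonzero weights, up to logarithms, from a weighted sum of known $p\times p$ rank-one matrices. Recent federated methods add noise to Gram matrices (Hanada et al., 2026) or to the QR Hessian (Shen et al., 2025). We know of no result that says when the unperturbed QR summary is unsafe, or that it is ever safe.

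We answer both questions for Gaussian covariates, under the conditions of Section 3. First, we give an explicit score that discloses responses when $p^3\gg n\log^2n$. It needs neither the other records nor the error distribution, and it works even when the release has far fewer than $n$ entries. Second, we prove that when $p^3\ll n$, the infinite-resample release protects each response against every attack, even if all covariates and the population are known. This is a guarantee in the spirit of noiseless privacy (Bhaskar et al., 2011; Bassily et al., 2013). Third, we show that the boundary for this guarantee is exactly $p^3\asymp n$, with no logarithmic gap. Finally, we show that a finite number $R\gg p\log^2n$ of resamples does not stop the attack.

Section 2 describes the release and the score, and Section 3 states the main results. Section 4 treats finite resampling, and Section 5 gives concluding remarks. All proofs are in the Supplementary Material that follows.

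## 2. Released statistics and response disclosure

It suffices to study one source, with records $(X_i,Y_i)$, $i=1,\dots,n$, and $X_i\in\mathbb R^p$. Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. Define
$$
\tilde\beta=\arg\min_\beta\sum_i\rho_\tau(Y_i-X_i^T\beta),\qquad r_i=Y_i-X_i^T\tilde\beta,
$$
and $\Psi_n(\beta)=n^{-1}\sum_iX_i\{I(Y_i<X_i^T\beta)-\tau\}$.

The resampling method draws independent $Z_1,\dots,Z_R\sim N(0,I_p)$ and regresses $G(Z_a)$ on $Z_a$, where $G(z)=\sqrt n\,\Psi_n(\tilde\beta+z/\sqrt n)$. This gives
$$
\tilde V_R=\Big\{\sum_{a=1}^RG(Z_a)Z_a^T\Big\}\Big(\sum_{a=1}^RZ_aZ_a^T\Big)^{-1}.
$$
Let $\phi$ be the standard normal density. Since $E\{Z\,I(x^TZ>u)\}=\phi(u/\|x\|)\,x/\|x\|$, the limit as $R\to\infty$ is
$$
\tilde V=\frac1n\sum_{i=1}^n\frac{1}{h_i}\phi\Big(\frac{r_i}{h_i}\Big)X_iX_i^T,\qquad h_i=h(X_i),\tag{2.1}
$$
with $h(x)=\|x\|/\sqrt n$. We call this choice the *resampling bandwidth*. Formula (2.1) is a kernel estimator of the type in Powell (1991), and it also arises in induced smoothing (Brown and Wang, 2005). We allow other bandwidth functions as well, including constant ones.

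For a covariate vector $x$, define the score
$$
T(x)=n\,h(x)\,\frac{\sum_{k\ne l}x_kx_l\tilde V_{kl}}{\sum_{k\ne l}x_k^2x_l^2}.\tag{2.2}
$$
Record $i$ contributes exactly $\phi(r_i/h_i)$ to $T(X_i)$. If the other records contribute little, a large score shows that $Y_i$ is close to the known number $X_i^T\tilde\beta$.

To cover all possible attacks, let $X$ denote the whole design matrix. Let $P_y^X$ be the law of $(\tilde\beta,\tilde V)$ given $X$ when $Y_1$ is set to $y$ and the other responses follow the model. We measure leakage by
$$
\Delta_n=E\sup_{y,y'\in\mathbb R}\|P_y^X-P_{y'}^X\|_{TV}.
$$
If $\Delta_n$ is small, then no decision about record 1 based on the release and the covariates depends appreciably on its response.

## 3. Asymptotic properties

Let $\epsilon,c_0,f_0,L_0$ be fixed positive constants. We impose the following conditions.

**(C1)** The records are independent and identically distributed, and $X_i=(1,\xi_i^T)^T$ with $\xi_i\sim N(0,I_{p-1})$.

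**(C2)** The conditional $\tau$-quantile is $x^T\beta_0$. The conditional density $f(y\mid x)$ is positive and twice continuously differentiable in $y$, with $f(x^T\beta_0\mid x)\ge f_0$ and $\partial_y^2\log f(y\mid x)\ge-L_0$.

**(C3)** We have $p\ge n^\epsilon$. There is a number $h=h_n$ with $c_0\sqrt{p/n}\le h\le n^{-\epsilon}$ such that the positive function $h(x)$ satisfies $c_0h\le h(x)\le h/c_0$ whenever $p/2\le\|x\|^2\le2p$.

Condition (C2) permits heteroscedasticity. It covers normal, logistic and Student errors with any scale function bounded away from zero and infinity. The resampling bandwidth satisfies (C3) with $h=\sqrt{p/n}$ when $n^\epsilon\le p\le n^{1-2\epsilon}$. Centered Gaussian covariates whose covariance is known and has eigenvalues bounded away from zero and infinity are also covered by Theorems 1–3, because standardizing them preserves (2.1) and (C3).

Below, $n$ is sufficiently large, and $c,C$ are positive constants depending only on $\tau$ and the constants above. Put
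$$
m=nh,\qquad \mu=p/\sqrt m .
$$
Thus $m$ is the effective number of records in $\tilde V$. For the resampling bandwidth, $m=\sqrt{np}$ and $\mu=(p^3/n)^{1/4}$.

**Theorem 1 (Disclosure).** *Assume (C1)–(C3).*

*(a) For each $i$ and $1\le t\le2\log n$, with probability at least $1-Ce^{-t}$,*
$$
|T(X_i)-\phi(r_i/h_i)|\le C\big(\sqrt t/\mu+t/\mu^2\big)+n^{-\epsilon/3}.
$$

*(b) Suppose $\mu^2\ge C\log n$ with $C$ large enough, and let $\hat I=\{i:T(X_i)\ge\phi(1)\}$. With probability at least $1-C/n$,*
$$
\{i:|r_i|\le h_i/2\}\subseteq\hat I\subseteq\{i:|r_i|<2h_i\},\qquad cm\le|\hat I|\le Cm .
$$

**Remark 1.** In (b), every flagged response lies within $2h_i$ of $X_i^T\tilde\beta$. A prediction from the covariates alone achieves this accuracy with probability $O(h)$. For example, with the resampling bandwidth and $p=n^{0.4}$, a release of order $n^{0.8}$ numbers discloses order $n^{0.7}$ responses to within $O(n^{-0.3})$.

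**Theorem 2 (Protection).** *Under (C1)–(C3), $\Delta_n\le C\mu$. If only $\tilde\beta$ is released, the corresponding leakage is at most $Cp/\sqrt n$.*

**Theorem 3 (Threshold).** *Under (C1)–(C3), $\Delta_n\to0$ if and only if $p^2/(nh)\to0$. If $p^2/(nh)\to\infty$, then $\Delta_n\to1$. For the resampling bandwidth these two conditions read $p^3/n\to0$ and $p^3/n\to\infty$.*

**Remark 2.** Theorem 2 allows the release to be reported with infinite precision, although $\tilde\beta$ fits $p$ records exactly. It also locates the leak. With the resampling bandwidth and $n^{1/3}\ll p\ll n^{1/2}$, the coefficients are safe to share and the Hessian is not.

**Remark 3.** The asymptotic normality theorem of Yuan et al. (2022) assumes $p^3(\log p)^2/n\to0$, which lies on the protected side. Their estimation and selection consistency theorems assume only $p(\log p)^3/n\to0$, which extends far into the disclosure range.

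**Remark 4.** Replacing $Z_a$ by $\sigma Z_a$ in the resampling scheme multiplies the limiting bandwidth by $\sigma$. Within (C3), protection is therefore restored exactly when the new bandwidth satisfies $h\gg p^2/n$. No bandwidth in (C3) achieves this when $p\ge\sqrt n$.

## 4. Finitely many resamples

In practice $R$ is finite and the matrix is rounded. Both effects are perturbations of (2.1). We write $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 4 (Stability of disclosure).** *Assume (C1)–(C3).*

*(a) With probability at least $1-C/n$, the following holds for all $\eta\le c\mu/\log n$ and all matrices $\Xi$ with $\|\Xi\|_F\le\eta\mu$. Replacing $\tilde V$ by $\tilde V+\Xi$ changes $T(X_i)$ by more than $1/20$ for at most $C\eta^2m$ records.*

*(b) For the resampling bandwidth and $R\ge2p$, we have $\|\tilde V_R-\tilde V\|_F=O_p\{\mu(p\log n/R)^{1/2}\}$.*

*(c) For the resampling bandwidth, suppose that $p^3\ge Cn\log^2n$ with $C$ large enough and that $R/(p\log^2n)\to\infty$. If $\hat I$ is computed from $\tilde V_R$, both inclusions in Theorem 1(b) hold with $o_p(\sqrt{np})$ exceptions.*

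The attack does not use the draws $Z_a$. Since $\tilde V_R$ is defined only for $R\ge p$, the requirement on $R$ is within a polylogarithmic factor of the smallest possible value.

## 5. Discussion and concluding remarks

Under Gaussian design, the privacy of the QR summary (2.1) is decided by comparing the number of matrix entries, of order $p^2$, with the number of records near the fitted hyperplane, of order $nh$. Standard resampling uses a very small bandwidth, which places the boundary at $p\asymp n^{1/3}$.

The protection theorem is proved for the limit (2.1), and we have not proved it for finite $R$. It relies on the other responses being unknown, so it is not differential privacy. The results concern one quantile level, and their constants are not explicit. In particular, they do not say how much is disclosed at a given sample size, such as in the simulations of Yuan et al. (2022), where $p^3/n$ ranges from about 78 to 125.

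## Supplementary Material

### S1. Notation and preliminary lemmas

"With high probability" (w.h.p.) means with probability $1-O(n^{-A})$ for any prescribed $A$, with constants allowed to depend on $A$. For a matrix, $\|\cdot\|$ is the operator norm, and $X_I$ consists of the rows of $X$ indexed by $I$. Condition (C3) gives $p/m\le Ch$.

With $\ell=\log f(\cdot\mid x)$, Condition (C2) gives
$$
1\ge f(y\mid x)\int e^{\ell'(y)u-L_0u^2/2}du=f(y\mid x)\sqrt{2\pi/L_0}\;e^{\ell'(y)^2/(2L_0)} .
$$
Hence $f$ and $|\partial_yf|$ are bounded by $C$.

Let $H(x)$ be the vector with coordinates $1$, $\xi_k$, $\xi_k\xi_l$ for $k<l$, and $(\xi_k^2-1)/\sqrt2$. These are orthonormal under (C1). Let $H^\circ(x)=(x_kx_l)_{k<l}$, which is a subvector of $H(x)$. Write $H_j=H(X_j)$, $H_j^\circ=H^\circ(X_j)$ and
$$
w_j(u)=(h/h_j)\phi(u/h_j).
$$
Then $m\tilde V=\sum_jw_j(r_j)X_jX_j^T$, and this matrix corresponds to $\sum_jw_j(r_j)H_j$ under a fixed linear bijection.

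We use three standard facts.

**(F1)** A polynomial $Q$ of degree at most two in a Gaussian vector satisfies $EQ^4\le81(EQ^2)^2$ and $P\{|Q|>Ct(EQ^2)^{1/2}\}\le e^{-t}$ for $t\ge1$. This follows from hypercontractivity.

**(F2)** If at most $n$ independent variables satisfy $E|\zeta_j|^l\le h\,l!\,a^l$ for all integers $l\ge2$, then $|\sum_j(\zeta_j-E\zeta_j)|\le Ca(\sqrt{mu}+u)$ with probability at least $1-2e^{-u}$. This is Bernstein's inequality.

**(F3)** Suppose $t_j$ are independent with a common density $g$, and $\sqrt g$ is absolutely continuous with square integrable derivative. Then the total variation distance between $(t_j)$ and $(t_j+a_j)$ is at most $C_g\|a\|$. This follows by adding squared Hellinger distances.

The first lemma is a restricted norm bound of the kind in Adamczak et al. (2010).

**Lemma 1.** *Let $N\le n$ and $\ell_s=s\log(eN/s)$. W.h.p., the following hold for all $I\subseteq\{1,\dots,N\}$ with $|I|=s\ge1$.*

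*(a) $\|X_I\|^2\le C(p+\ell_s)$.*

*(b) $\|\sum_{j\in I}c_jH_j\|\le C(p\sqrt s+\ell_s)$ whenever $|c_j|\le1$.*

*(c) $\|\sum_{j\le N}c_jH_j\|\le C(N+p\sqrt N+p^{3/2}\log n)$ whenever $|c_j|\le|X_j^Tv|$ for some unit vector $v$.*

*Proof.* Fix $I$ and signs $c_j=\pm1$, and let $u=C(p+\ell_s)$. The Gaussian operator norm bound gives $\|X_I\|\le C\sqrt u$ with probability at least $1-e^{-u}$.

The function $Q=\|\sum_Ic_jH_j\|$ has $EQ^2\le s^2+sp^2$. The quadratic coordinates of the sum have norm $\|\sum_Ic_j(\xi_j\xi_j^T-I_{p-1})\|_F/\sqrt2$. Thus $Q$ is $C\sqrt u$-Lipschitz in $(\xi_j)_{j\in I}$ on the set where $\|X_I\|\le C\sqrt u$. Extend it from this set with the same Lipschitz constant. The extension has median at most $2(EQ^2)^{1/2}$, so Gaussian concentration gives $Q\le C(s+p\sqrt s+u)$ with probability at least $1-2e^{-u}$.

A union bound over at most $(2eN/s)^s$ choices, and then over $s$, proves (a) and proves (b) for signs. Convexity extends (b) to $|c_j|\le1$.

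For (c), arrange the $|X_j^Tv|$ in decreasing order. By (a), the $s$th is at most $C\{p/s+\log(eN/s)\}^{1/2}$. By (b), the ranks in $[s,2s)$ contribute at most $C\{p/s+\log(eN/s)\}^{1/2}(p\sqrt s+\ell_s)$. Sum over $s=1,2,4,\dots$ up to $N$. ∎

The lemma also applies to any subsample selected independently of $X$. We work on the high probability design event on which it holds with $N=n$ and, for all $j$,
$$
p/2\le\|X_j\|^2\le2p,\qquad \|H_j\|\le Cp,\qquad \|H_j^\circ\|\ge cp .
$$

For almost every $X$, the QR objectives below have at most one minimizer, whatever the responses. Otherwise the objective would be constant along an edge. The direction $d$ of that edge is orthogonal to $p-1$ covariate vectors, and constancy forces $\sum_j\psi_jX_j^Td=0$ over the remaining ones, with $\psi_j\in\{\tau,\tau-1\}$. These are finitely many events of probability zero.

Now delete record $i$. Let $L(\beta)=\sum_{j\ne i}\rho_\tau(Y_j-X_j^T\beta)$, with minimizer $b$, residuals $e_j$ and residual signs $\sigma_j$. Almost surely $B=\{j:e_j=0\}$ has $p$ elements. Let $\mathcal G$ be generated by $X$, $b$, $B$ and the signs.

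Choose $c_1>0$ such that $c_1\sup f\le\min(\tau,1-\tau)/2$ and $f(y\mid x)\ge f_0/2$ whenever $|y-x^T\beta_0|\le2c_1$. Put
$$
B^+=B\cup\{j\ne i:|X_j^T(b-\beta_0)|>c_1\}.
$$

**Lemma 2.** *(a) W.h.p., $\|b-\beta_0\|\le C\sqrt{p/n}$ and $|B^+|\le Cp$.*

*(b) Given $X$, the vector $b$ has a density. Given $\mathcal G$, the $|e_j|$, $j\notin B$, are independent. For $j\notin B^+$ their densities are at most $C$, and at least $c$ on $(0,c_1)$. There are independent uniform variables $U_j$, independent of $\mathcal G$, such that for $j\notin B^+$ we have $|e_j|\ge cU_j$, and $|e_j|\le CU_j$ whenever $U_j\le c$.*

*(c) There is a constant $C_1$ such that, with $\delta=C_1p/n$, the following holds w.h.p. For every convex $\sqrt{2p}$-Lipschitz function $\chi$, the minimum of $L+\chi$ is attained, and only within distance $\delta$ of $b$.*

*Parts (a) and (b) also hold for the full sample.*

*Proof.* (a) For a unit vector $v$, the Paley–Zygmund inequality gives $P(|X_j^Tv|\ge1/2)\ge3/16$. Hence $E\{L(\beta_0+d)-L(\beta_0)\}\ge cn\|d\|^2$ for $\|d\|\le c_1$.

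Apply symmetrization and the contraction principle to exponential moments (Ledoux and Talagrand, 1991, Theorem 4.12). This bounds the supremum of the centered increment over $\|d\|\le a$ by the norm of a Rademacher sum of the $X_j$, multiplied by $Ca$. The supremum is therefore at most $Ca\sqrt{np}$ w.h.p. Take $a$ to be a large multiple of $\sqrt{p/n}$ and use convexity. The bound on $|B^+|$ follows from $\|X\|^2\le Cn$.

(b) We use the change of variables of Koenker and Bassett (1978). For fixed $B$ and signs, write $Y_B=X_Bb$ and $Y_j=X_j^Tb+\sigma_j|e_j|$ for $j\notin B$. The Jacobian is $|\det X_B|$, and the optimality condition depends only on $X$, $B$ and the signs. So the joint density factorizes, and $|e_j|$ has conditional density proportional to $f(X_j^Tb+\sigma_ju\mid X_j)$ on $u>0$.

For $j\notin B^+$ the normalizing constant lies between $\min(\tau,1-\tau)/2$ and $1$, which gives the density bounds. Let $U_j$ be the conditional distribution function evaluated at $|e_j|$, and use fresh uniform variables for $j\in B$.

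(c) The directional derivative of $L$ at $b$ is nonnegative. Subtracting it gives
$$
L(b+d)-L(b)\ge\sum_{j\notin B}(\sigma_jX_j^Td-|e_j|)_+ .\tag{S.1}
$$
Let $c_*=3\min(\tau,1-\tau)/16$ and $\sigma_j^0=\operatorname{sign}(Y_j-X_j^T\beta_0)$. Take a $\theta$-net of the unit sphere with at most $(3/\theta)^p$ points, where $\theta$ is a small constant. Since $P(\sigma_j^0X_j^Tv\ge1/2)\ge c_*$ and $p=o(n)$, w.h.p. each net point $v$ has at least $3c_*n/4$ such indices.

If $\sigma_j\ne\sigma_j^0$, then either $|Y_j-X_j^T\beta_0|\le\theta$ or $|X_j^T(b-\beta_0)|>\theta$. W.h.p. there are at most $C\theta n+Cp/\theta^2$ such indices. So for small $\theta$, each of the $\mathcal G$-measurable sets
$$
A_v=\{j\notin B^+:\sigma_jX_j^Tv\ge1/2\}
$$
has at least $c_*n/2$ elements.

Let $J=\{j:U_j\le c_2\delta\}$, with $c_2$ so small that $|e_j|\le\delta/8$ on $J\setminus B^+$. Put $N=c_2C_1p$, and take $C_1$ large enough that $N\ge p$. As $J$ is independent of $\mathcal G$, w.h.p. $|J|\le2N$ and $\|X_J\|^2\le CN$, where $C$ does not depend on $C_1$.

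Chernoff's bound gives $|J\cap A_v|\ge c_*N/4$ except with conditional probability $e^{-c_*N/16}$. If $\|v'-v\|\le\theta$, at most $16CN\theta^2$ indices in $J$ have $|X_j^T(v'-v)|>1/4$. Choose $\theta$ so that this count is at most $c_*N/8$, and then choose $C_1$ large enough for a union bound over the net.

Then for every unit $v'$, at least $c_*N/8$ terms of (S.1) with $d=\delta v'$ are at least $\delta/8$. On the sphere of radius $\delta$ about $b$, the increase in $L$ is thus at least $cp\delta$, which exceeds $\sqrt{2p}\,\delta$. Convexity completes the proof. ∎

### S2. Proof of Theorem 1

Fix $i$, and put $\kappa_j=\langle H_i^\circ,H_j^\circ\rangle$ and $F(\beta)=\sum_{j\ne i}w_j(Y_j-X_j^T\beta)\kappa_j$. Then $\kappa_i\asymp p^2$ and
$$
T(X_i)=\phi(r_i/h_i)+\frac{h_i}{h\kappa_i}F(\tilde\beta).
$$
Given $X_i$, the $\kappa_j$ with $j\ne i$ are independent Gaussian polynomials with second moment $\kappa_i$. By (F1) and Bernstein's inequality, w.h.p.
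$$
\max_{j\ne i}|\kappa_j|\le\Lambda:=Cp\log n,\qquad\sum_{j\ne i}\kappa_j^2\le Cnp^2 .
$$

*Step 1: replacing $\tilde\beta$ by $b$.* Condition on $X_i$, and fix $\beta,d$ with $\|\beta-\beta_0\|\le1$ and $\|d\|\le\delta$. Let $\zeta_j$ be the $j$th summand of $F(\beta+d)-F(\beta)$, set to zero unless $|\kappa_j|\le\Lambda$ and $p/2\le\|X_j\|^2\le2p$.

With $a=X_j^Td$, the function $w_j(\cdot-a)-w_j(\cdot)$ has supremum norm at most $C|a|/h$ and $L^1$ norm at most $C|a|$. Its integral against a translate of $f(\cdot\mid X_j)$ is at most $Ch|a|$ in absolute value, because $f$ is Lipschitz and $\int w_j=h$. Therefore
$$
|E\zeta_j|\le Ch\Lambda\delta,\qquad E|\zeta_j|^l\le h\,l!\,(C\Lambda\delta/h)^l .
$$
Apply (F2) with $u=Cp\log n$ on an $n^{-5}$-net of pairs $(\beta,d)$. The function $F$ is $n^4$-Lipschitz w.h.p., so uniformly in $(\beta,d)$,
$$
|F(\beta+d)-F(\beta)|\le Cm\Lambda\delta+C\frac{\Lambda\delta}{h}\big(\sqrt{mp\log n}+p\log n\big)\le Cp^2\sqrt h\,\log^{3/2}n .
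$$
By Lemma 2(c), $\|\tilde\beta-b\|\le\delta$ for every value of $Y_i$. Hence w.h.p., simultaneously for all values of $Y_i$,
$$
T(X_i)=\phi(r_i/h_i)+\nu_i+o(n^{-\epsilon/3}),\qquad\nu_i=\frac{h_iF(b)}{h\kappa_i}.\tag{S.2}
$$
Note that $\nu_i$ does not depend on $Y_i$.

*Step 2: the size of $\nu_i$.* Let $\mathcal G^+$ be generated by $\mathcal G$ and the residuals indexed by $B^+$. Given $\mathcal G^+$, the other weights $w_j(e_j)$ are independent and bounded by $C$, with first two moments at most $Ch$. With probability at least $1-Ce^{-t}$, Bernstein's inequality gives
$$
|F(b)-E\{F(b)\mid\mathcal G^+\}|\le C(p\sqrt{mt}+tp\log n).
$$

The conditional mean equals $\langle H_i^\circ,M\rangle$ with $M=\sum_{j\ne i}g_jH_j^\circ$, where $0\le g_j\le C$ on $B^+$ and $0\le g_j\le Ch$ elsewhere. The vector $M$ is a function of the other records, so it is independent of $X_i$. Lemmas 1(b) and 2(a) give, w.h.p.,
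$$
\|M\|\le Ch(n+p\sqrt n)+Cp^{3/2}.
$$
By (F1), $|\langle H_i^\circ,M\rangle|\le Ct\|M\|$ with probability at least $1-e^{-t}$. Dividing by $p^2$ and using $th\le1$ and $p\ge n^\epsilon$, we obtain, with probability at least $1-Ce^{-t}$,
$$
|\nu_i|\le C(\sqrt t/\mu+t/\mu^2)+o(n^{-\epsilon/3}).\tag{S.3}
$$
This proves (a).

For (b), take $t=2\log n$ and a union bound. With probability at least $1-C/n$,
$$
\max_i|T(X_i)-\phi(r_i/h_i)|\le1/20.\tag{S.4}
$$
The inclusions follow because $\phi(1/2)-\phi(1)$ and $\phi(1)-\phi(2)$ both exceed $1/10$. By Lemma 2(a,b) for the full sample and Chernoff's bound, both enclosing sets have size of order $m$ w.h.p. ∎

### S3. Proof of Theorem 2

Take $i=1$. In this proof, $X$ in a matrix product and $Y$ refer to the other records. For a vector $u$, write $W(u)=\sum_{j\ne1}w_j(u_j)H_j$. We compare $P_y^X$ with the law of
$$
S_0=(b,W(e)),
$$
which does not depend on $y$. Distances and probabilities are conditional on all covariates until we average at the end.

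For $\psi\in\{\tau,\tau-1\}$, let $\mathcal D_\psi$ be the event that $L(\beta)-\psi X_1^T\beta$ has a minimizer within distance $\delta$ of $b$. Write this minimizer as $b+D$, and set $D=0$ outside $\mathcal D_\psi$. Define
$$
S_\psi=\big(b+D,\;W(e-XD)+w_1\{y-X_1^T(b+D)\}H_1\big),
$$
$$
S'_\psi=\big(b,\;W(e-XD)+w_1(y-X_1^Tb)H_1\big).
$$

*Step 1: reduction to a linear perturbation.* Let $K_\pm$ be the set of summaries whose first component $\beta$ satisfies $\pm(y-X_1^T\beta)>0$. Recall that $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$. So on $\mathcal D_\tau\cap\{S_\tau\in K_+\}$ the actual summary is $S_\tau$, and on $\mathcal D_{\tau-1}\cap\{S_{\tau-1}\in K_-\}$ it is $S_{\tau-1}$. These events are disjoint because $\tilde\beta$ is unique.

Since $b$ has a density, $S_0\in K_+\cup K_-$ almost surely. Splitting any Borel set $A$ along $K_+$ and $K_-$ gives
$$
P_y^X(A)\ge P(S_0\in A)-\sum_\psi\{d_{TV}(S_\psi,S_0)+P(\mathcal D_\psi^c)\}.\tag{S.5}
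$$
By Lemma 2(c), the terms $P(\mathcal D_\psi^c)$ have expectation $O(n^{-3})$.

*Step 2: moving the fit back to $b$.* Under a translation $Y\mapsto Y+X\theta$, the fit $b$ moves by $\theta$, while $e$ and $D$ are unchanged. Hence each of the maps $Y\mapsto Y\pm XD(Y)$ translates every coset of the column space of $X$ by a constant. The two maps are mutually inverse, and they preserve Lebesgue measure by Fubini's theorem. Moreover, $S_\psi$ evaluated at $Y-XD(Y)$ equals $S_\psi'$ evaluated at $Y$.

Let $q$ be the joint density of $Y$, and put $q_\pm(Y)=q\{Y\pm XD(Y)\}$. Both are densities, and $q_+$ is the density of $Y-XD(Y)$. We add the two Kullback–Leibler divergences so that the first-order terms cancel, as in the two-sided shift of Pfister (1981). By (C2),
$$
KL(q,q_+)+KL(q,q_-)=E\{2\log q-\log q_+-\log q_-\}\le L_0\|X\|^2\delta^2\le Cp^2/n .
$$
Both divergences are nonnegative, so Pinsker's inequality yields
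$$
d_{TV}(S_\psi,S'_\psi)\le Cp/\sqrt n\le C\mu .\tag{S.6}
$$
The first components of $S'_\psi$ and $S_0$ coincide. Thus (S.5) and (S.6), applied to first components, prove the assertion about $\tilde\beta$ alone.

For the full release we may assume $\mu\le1$. Then $p^2\le m$ and $\sqrt p\,\delta=o(h)$.

*Step 3: absorbing the change in the matrix.* We extract a smooth component from each residual, by the splitting device of Nummelin (1978). Let $g(t)=30(t-1)^2(2-t)^2$ on $[1,2]$, and zero elsewhere. By Lemma 2(b), for $j\notin B^+$ the conditional density of $|e_j|$ dominates $c_3h\cdot h_j^{-1}g(\cdot/h_j)$, where $c_3$ is a small constant.

We can therefore attach independent Bernoulli$(c_3h)$ marks to the records, independently of $\mathcal G$, with the following property. Given $\mathcal G$ and the marks, the residuals remain independent, and $t_j=|e_j|/h_j$ has density $g$ for each marked $j\notin B^+$. Call the set of these indices $\mathcal A$. Let $\mathcal F$ be generated by $\mathcal G$, the marks, and the residuals outside $\mathcal A$.

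For $j\in\mathcal A$ and $\|d\|\le2\delta$, we have $|X_j^Td|<h_j\le|e_j|$. So these records contribute linearly to $L(b+d)-L(b)$ on this ball, and the increment there is $\mathcal F$-measurable. By convexity, $D$ is $\mathcal F$-measurable.

Given $\mathcal F$, the second components of $S_0$ and $S'_\psi$ are respectively
$$
W_0+\sum_{j\in\mathcal A}\frac h{h_j}\phi(t_j)H_j
\qquad\text{and}\qquad
W_0+\omega+\sum_{j\in\mathcal A}\frac h{h_j}\phi\Big(t_j-\frac{\sigma_jX_j^TD}{h_j}\Big)H_j .
$$
Here $W_0$ is $\mathcal F$-measurable, and so is
$$
\omega=w_1(y-X_1^Tb)H_1+\sum_{j\notin\mathcal A,\,j\ne1}\{w_j(e_j-X_j^TD)-w_j(e_j)\}H_j .
$$

Let $\lambda$ be the smallest eigenvalue of $\sum_{\mathcal A}H_jH_j^T$. If $\lambda>0$, we can write $\omega=\sum_{\mathcal A}a_j(h/h_j)H_j$ with $\|a\|\le C\|\omega\|/\sqrt\lambda$. Fact (F3) applies to the $t_j$. It also applies to the $\phi(t_j)$, because $\phi$ is a smooth diffeomorphism on $[1,2]$. Removing first the shifts of the $t_j$ and then the vector $\omega$ gives
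$$
d_{TV}(S'_\psi,S_0\mid\mathcal F)\le C\|X_{\mathcal A}D\|/h+C\|\omega\|/\sqrt\lambda .\tag{S.7}
$$

*Step 4: bounding (S.7).* The marked set is independent of the covariates, and w.h.p. its size is $N\asymp m$. Lemma 1(a) therefore bounds the first term by $C\sqrt m\,\delta/h\le C\mu$.

For $\lambda$ we use the small-ball argument of Koltchinskii and Mendelson (2015). By (F1) and the Paley–Zygmund inequality, $P(|v^TH_j|\ge1/2)\ge1/144$ for each unit vector $v$. These events form a class of VC dimension $O(p^2)$. The expected uniform deviation of their frequencies on the marked sample is thus at most $C\sqrt{p^2/N}\le C\mu$.

By Markov's inequality, outside an event of probability $C\mu$, every unit $v$ has at least $N/288$ marked indices with $|v^TH_j|\ge1/2$. Deleting $B^+$ removes only $Cp=o(m)$ of them. So $\lambda\ge cm$.

It remains to show that $\sup_y\|\omega\|\le Cp$ w.h.p. The term from record 1 is at most $Cp$ for every $y$. Since $|X_j^TD|\le h$,
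$$
|w_j(e_j-X_j^TD)-w_j(e_j)|\le Ce^{-ce_j^2/h^2}|X_j^TD|/h .
$$
On $B^+$ these coefficients are at most $Cp^{3/2}/m$. By Lemma 1(b), their total contribution is at most $Cp^3/m\le Cp$.

Outside $B^+$ we have $|e_j|\ge cU_j$. Let $J_l=\{j:U_j\le lh\}$ for $1\le l\le\lceil\log n\rceil$, and let $J_0$ be empty. These sets are independent of the covariates, and $|J_l|\le2lm$ w.h.p. By Lemma 1(c), the indices in $J_l\setminus(J_{l-1}\cup B^+)$ contribute at most
$$
Ce^{-c(l-1)^2}\frac{\delta}{h}\big(lm+p\sqrt{lm}+p^{3/2}\log n\big)\le Cl\,e^{-c(l-1)^2}p .
$$
The remaining indices contribute at most $n^Ce^{-c\log^2n}$. Summation gives $\sup_y\|\omega\|\le Cp$.

Thus (S.7) is at most $C\mu$ for all $y$, outside an event that does not depend on $y$ and has probability at most $C\mu$. Combine this with (S.5) and (S.6), average over the covariates, and apply the triangle inequality through $S_0$. This gives $\Delta_n\le C\mu$. ∎

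### S4. Proof of Theorem 3

If $\mu\to0$, then $\Delta_n\to0$ by Theorem 2. For the other assertions, take $y=X_1^T\beta_0$ and $y'=y+n$. Let $T_y$ and $T_{y'}$ be the resulting values of $T(X_1)$. Their laws differ by at most $\Delta_n$ in total variation.

Under $y$, the optimality of $\tilde\beta$ and $b$ gives $\rho_\tau(r_1)\le\rho_\tau(y-X_1^Tb)$. Since $X_1$ is independent of $b$, Lemma 2(a) gives $r_1=O_p(\sqrt{p/n})=O_p(h_1)$. So $\gamma_n=\phi(r_1/h_1)$ satisfies $1/\gamma_n=O_p(1)$.

Under $y'$, Lemma 2(a,c) gives $r_1\ge n/2$ w.h.p. By (S.2),
$$
T_y=\nu_1+\gamma_n+o_p(1),\qquad T_{y'}=\nu_1+o_p(1).
$$

If $\mu\to\infty$, then $\nu_1=o_p(1)$ by (S.3). Thresholding the score at a small positive constant separates the two laws with arbitrarily small limiting error. Hence $\Delta_n\to1$.

If $\mu$ is bounded away from zero along a subsequence, then $\nu_1=O_p(1)$ along it. Consequently $E\arctan T_y-E\arctan T_{y'}$ is bounded away from zero, and so is $\Delta_n$. ∎

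### S5. Proof of Theorem 4

(a) Let $\Xi^\circ=((\Xi_{kl}+\Xi_{lk})/2)_{k<l}$, so that $\|\Xi^\circ\|\le\eta\mu$. The change in $T(X_i)$ is at most $C\mu^{-2}|\langle H_i^\circ,\Xi^\circ\rangle|$. Suppose it exceeds $1/20$ for $s$ indices. Summing over them with suitable signs and using Lemma 1(b) gives
$$
cs\mu^2\le C\eta\mu(p\sqrt s+s\log n).
$$
When $\eta\le c\mu/\log n$ with $c$ small enough, the last term can be absorbed on the left. This leaves $s\le C\eta^2p^2/\mu^2=C\eta^2m$.

(b) Here $h=\sqrt{p/n}$. Let $V=E\{f(X_1^T\beta_0\mid X_1)X_1X_1^T\}$. We first show that, w.h.p.,
$$
\sup_{\|\beta-\beta_0\|\le Ch}\sqrt n\,\|\Psi_n(\beta)-\Psi_n(\beta_0)-V(\beta-\beta_0)\|\le C\sqrt{ph\log n}.\tag{S.8}
$$
For fixed $\beta$ and a unit vector $v$, the variable $X_j^Tv\{I(Y_j<X_j^T\beta)-I(Y_j<X_j^T\beta_0)\}$ has mean $v^TV(\beta-\beta_0)+O(h^2)$. Its $l$th absolute moment is at most $h\,l!\,C^l$. Apply (F2) with $u=Cp\log n$, on an $n^{-5}$-net for $\beta$ and a $1/2$-net for $v$. This proves (S.8) on the net, since $p\log n/\sqrt n$ and $\sqrt n\,h^2$ are both $O(\sqrt{ph\log n})$.

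Moving from a net point $\beta'$ to a point within $n^{-5}$ changes only indicators with $|Y_j-X_j^T\beta'|\le n^{-4}$. The probability of $k$ such indices is at most $(Cn^{-3})^k$. So w.h.p. there are at most $Cp$ of them at every net point. By Lemma 1(a), they contribute at most $Cp\sqrt{\log n/n}$, which proves (S.8).

The optimality condition writes $n\Psi_n(\tilde\beta)$ as a combination of $p$ covariate vectors with coefficients bounded by one. Hence $\sqrt n\|\Psi_n(\tilde\beta)\|\le Cp\sqrt{\log n/n}$ as well. Together with (S.8) and Lemma 2(a), this gives, w.h.p.,
$$
\|G(z)-Vz\|\le C\sqrt{ph\log n}\qquad\text{for all }\|z\|\le2\sqrt p .
$$

Put $\Gamma(z)=G(z)-\tilde Vz$, and let $E_Z$ denote expectation given the data. Since $\tilde V=E_Z\{G(Z)Z^T\}$, we have
$$
E_Z\{\Gamma(Z)Z^T\}=0,\qquad E_Z\|\Gamma(Z)\|^2\le E_Z\|G(Z)-VZ\|^2 .
$$
On the design event, $G$, $V$ and $\tilde V$ are bounded by a power of $n$, while $P(\|Z\|>2\sqrt p)\le e^{-cp}$. It follows that $E_Z\{\|\Gamma(Z)\|^2\|Z\|^2\}\le Cp^2h\log n$ w.h.p. Finally,
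$$
\tilde V_R-\tilde V=\Big\{\frac1R\sum_a\Gamma(Z_a)Z_a^T\Big\}\Big(\frac1R\sum_aZ_aZ_a^T\Big)^{-1}.
$$
The first factor has conditional mean squared Frobenius norm at most $Cp^2h\log n/R$. The second has bounded operator norm w.h.p. when $R\ge2p$. Since $p^2h=\mu^2p$, part (b) follows.

(c) The assumptions give $\mu^2\ge C\log n$. By (b), $\eta=\|\tilde V_R-\tilde V\|_F/\mu$ is $o_p(1/\sqrt{\log n})$, so (a) applies with probability tending to one. Together with (S.4), it shows that all but $o_p(m)$ scores lie within $1/10$ of $\phi(r_i/h_i)$. This accuracy suffices for both inclusions. ∎
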